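# WEAK DIVERGENCE OF THE CYCLIC ISHIKAWA PROCESS FOR LINEAR NONEXPANSIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two linear nonexpansive mappings are constructed on a uniformly smooth and locally uniformly convex renorming of Hilbert space. For these mappings the cyclic Ishikawa process has no weak limit when its parameters are suitably chosen in any given nondegenerate interval $[b,c]\subset(0,1)$. For linear mappings on reflexive, smooth and strictly convex spaces, the iterates are shown to leave each weak neighborhood of a certain common fixed point with frequency tending to zero. In the example, this frequency can be made to decay arbitrarily slowly.

**Key Words and Phrases:** Common fixed point, Ishikawa process, locally uniformly convex norm, random product, uniformly smooth norm.

**2020 Mathematics Subject Classification:** 47H09, 47J26, 46B03, 47A35.

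## 1. Introduction

Let $X$ be a real Banach space, and let $T_1,\dots,T_m$ be nonexpansive self-mappings of a closed convex subset of $X$, with a nonempty set $F$ of common fixed points. We ask how convex the norm must be if a point of $F$ is to be found by applying the mappings in turn, with relaxation. The process in question is

$$x_{n+1}=(1-t_n)x_n+t_nT_n\big((1-s_n)x_n+s_nT_nx_n\big), \tag{1}$$

where the index of $T_n$ is read modulo $m$ and

$$0<b\le t_n\le c<1,\qquad 0\le s_n\le \bar s<1. \tag{2}$$

For $m=1$ this is Ishikawa's method, and it reduces to Mann's method when $s_n=0$. The weak convergence of these methods in uniformly convex spaces with a Fréchet differentiable norm was studied by Reich [15] and by Tan and Xu [16]. Aleyner and Reich [1, Theorem 3.1] treated every $m$. They proved that (1) converges weakly to a point of $F$ under (2), provided that $X$ is uniformly convex and has either Opial's property or a Fréchet differentiable norm. They also considered the anchored process

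$$x_{n+1}=\beta_nu+(1-\beta_n)\big(\alpha_nx_n+(1-\alpha_n)T_nx_n\big). \tag{3}$$

Under conditions on the parameters and on the compositions of the mappings, it converges strongly in every uniformly smooth space [1, Theorem 3.2]. It is natural to ask whether uniform smoothness also permits a weaker convexity assumption for (1).

For linear mappings, several results suggest that it does. With one mapping, or with periodic parameters, norm convergence follows from the mean ergodic theorem; see [5] for recent work on variable parameters in Hilbert space. Badea and Lyubich [4] proved strong convergence for the powers of averaged products of norm-one projections in complex uniformly smooth spaces.

The closest results concern products of finitely many linear contractions in an arbitrary order. A contraction $T$ satisfies *condition (W)* if $x_n-Tx_n\rightharpoonup0$ whenever $\{x_n\}$ is bounded and $\|x_n\|-\|Tx_n\|\to0$. It satisfies *condition (W′)* if $\|Tx\|=\|x\|$ implies $Tx=x$. In Hilbert space the two conditions coincide, and they imply weak convergence of the products (Amemiya and Ando [2]). Dye, Khamsi and Reich [7] showed that (W) suffices in every smooth reflexive space. Lin [14] relaxed the smoothness assumption, and showed that (W′) suffices if one of the operators is compact and each is used infinitely often. In a strictly convex space, every step of (1) with linear mappings satisfies (W′).

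In the present paper we show that the answer is nevertheless negative. The process (1) can diverge weakly for two linear mappings on a space which is uniformly smooth, locally uniformly convex and arbitrarily close to Hilbert space (Theorem 3.1). Thus, in the Fréchet case of [1, Theorem 3.1], uniform convexity cannot be replaced by its local version. We do not consider the Opial case. We then determine what survives for linear mappings on reflexive, smooth and strictly convex spaces (Theorem 3.2). Weak convergence always holds in density, and it holds along the whole sequence if the parameters are asymptotically periodic. The example shows that the first statement admits no rate, and that the second fails under arbitrarily small oscillations of $t_n$.

The triangular form of our operators is borrowed from Foguel's power bounded operator [8]. That operator cannot serve here, because the powers of its averages with the identity converge strongly. The device of steering an orbit through an orthonormal sequence with summable losses goes back to Genel and Lindenstrauss [10] and Hundal [11]. To combine convexity with smoothness we follow John and Zizler's approach [12] to Asplund averaging [3]. Convergence in density is familiar for the powers of a single operator; see Jones and Lin [13].

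## 2. Preliminaries

A *contraction* is a linear operator of norm at most one. Hilbert norms are always denoted by $|\cdot|$. A norm is *locally uniformly convex* if the conditions $\|x_r\|=\|x\|=1$ and $\|x_r+x\|\to2$ imply $x_r\to x$. An equivalent norm $\nu$ on a Hilbert space is *2-smooth*, with constant $M$, if

$$\nu(x+z)^2+\nu(x-z)^2\le2\nu(x)^2+M|z|^2 \tag{4}$$

for all $x,z$. Such a norm is uniformly smooth, and in particular Fréchet differentiable.

We recall two known facts. The second assertion of the first one follows from the mean ergodic theorem.

**Proposition 2.1.** [9] *Let $T$ be a contraction on $X$ and let $R=(1-\lambda)I+\lambda T$, where $0<\lambda<1$. Then $\|R^n(I-T)\|\to0$. If $X$ is reflexive, then $R^n$ converges strongly to the projection onto $\mathrm{Fix}(T)$ along $\overline{(I-T)X}$.*

**Proposition 2.2.** [6, Theorem 18.15] *If $\mu$ is an equivalent norm on a Hilbert space and $\mu^2-\frac12|\cdot|^2$ is convex, then the dual norm of $\mu$ is 2-smooth.*

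We also need a renorming result which respects two given operators.

**Proposition 2.3.** *Let $\nu$ be a 2-smooth equivalent norm on a Hilbert space, with $|\cdot|^2\le2\nu^2$. Let $T_1,T_2$ be linear operators such that $\nu(T_ix)<\nu(x)$ for $x\ne0$. Then for each $\sigma>0$ there is a 2-smooth, locally uniformly convex norm such that $\nu^2\le\|\cdot\|^2\le(1+2\sigma)\nu^2$ and $\|T_ix\|<\|x\|$ for $x\ne0$.*

**Proof.** For $n,j\ge1$, set

$$\Phi_n(x)=\max\Big\{\nu(x)^2+\tfrac1{2n}|x|^2,\ (1+\tfrac1n)\nu(T_1x)^2,\ (1+\tfrac1n)\nu(T_2x)^2\Big\},$$

$$\Psi_{n,j}(x)=\inf_z\{\Phi_n(z)+j\nu(x-z)^2\}.$$

These functions are squares of norms. Since $\Phi_n\le(1+\frac1n)\nu^2$, we have $\Phi_n\circ T_i\le\Phi_n$, and hence $\Psi_{n,j}\circ T_i\le\Psi_{n,j}$. Since $\nu^2\ge\Phi_n/2$, we also have

$$\tfrac{j}{j+2}\Phi_n\le\Psi_{n,j}\le\Phi_n\le2\nu^2. \tag{5}$$

Applying (4) under the infimum shows that $\Psi_{n,j}^{1/2}$ is 2-smooth with constant $jM$. Therefore

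$$\|x\|^2=\nu(x)^2+\sigma\sum_{n,j\ge1}2^{-n-j}\Psi_{n,j}(x)$$

defines a norm for which only local uniform convexity remains to be checked.

Suppose that $\|x\|=\|x+z_r\|=1$ and $\|x+z_r/2\|\to1$. For a convex function $\Phi$, put

$$G_\Phi(z)=\Phi(x)+\Phi(x+z)-2\Phi(x+z/2)\ge0.$$

Then $G_{\Psi_{n,j}}(z_r)\to0$ for all $n,j$. By (5), $G_{\Phi_n}(z_r)\to0$ for all $n$.

Choose $n$ with $(1+\frac1n)\nu(T_ix)^2<\nu(x)^2$ for $i=1,2$. Then $\Phi_n=\nu^2+\frac1{2n}|\cdot|^2$ on a Hilbert ball of some radius $d>0$ about $x$. By convexity, $G_{\Phi_n}(\lambda z)$ is nondecreasing in $\lambda\ge0$. Hence $G_{\Phi_n}(z)\ge\min\{|z|,d\}^2/(4n)$ for all $z$, and so $z_r\to0$. □

## 3. Divergence and Convergence Theorems

We begin with the example. A single pair of operators serves for all parameter intervals.

**Theorem 3.1.** *Let $\varepsilon>0$, and let $\{\rho_N\}$ be a positive sequence tending to zero. There exist a 2-smooth, locally uniformly convex norm on $\ell^2$ and linear operators $T_1,T_2$ such that*

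$$|x|\le\|x\|\le(1+\varepsilon)|x|\quad\text{and}\quad\|T_ix\|<\|x\|\qquad(x\ne0,\ i=1,2),$$

*with the following property. Whenever $0<b<c<1$ and $0\le s<1$, there is a sequence $\{t_n\}\subset\{b,c\}$, equal to $b$ outside a set of density zero, for which the process (1) with $m=2$ and $s_n\equiv s$ behaves as follows.*

*(i) It has no weak limit for any $x_1$ outside a certain proper closed subspace.*

*(ii) For some $x_1$ and some continuous linear functional $\xi$, there are infinitely many $N$ such that*

$$\#\{n\le N:\langle x_n,\xi\rangle\ge1\}\ge\rho_NN.$$

**Proof.** The iterates will have two components. The second drifts to infinity with almost no loss of norm. On its way it repeatedly creates a vector in the first component, and the parameters steer that vector back to a fixed position. Below, $C$ and the constants in $O(\cdot)$ depend only on the function $\varphi$ of Step 1 and, from Step 3 on, on $b$ and $c$.

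*Step 1. Two contractions of Hilbert space.* For $k\ge1$, put

$$\theta_k=4^{-k},\qquad w_k=8^k,\qquad\gamma_k=10^{-k},$$

so that $\theta_k^2\le\gamma_k\le1/w_k\le\theta_k$. Let $H=L^2(24,\infty)\oplus\ell^2$, and let $\{h_k\}$ be the standard basis of the second summand. Then $H$ is the orthogonal sum of the spaces

$$H_k=L^2(3w_k,3w_{k+1})\oplus\mathbb Rh_k.$$

Let $\Pi_k$ be the orthogonal projection onto $H_1\oplus\dots\oplus H_k$.

Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$. For $aw_k\ge24$, define the unit vector

$$p_k(a)=w_k^{-1/2}\varphi(\,\cdot\,/w_k-a).$$

It is supported in $(aw_k,(a+1)w_k)$. Its first two derivatives with respect to $a$ are bounded in norm, uniformly in $k$.

The vectors $p_k(5)$, $h_k$, $p_{k+1}(1)$ form an orthonormal basis of a subspace $E_k\subset H_k$. Their cyclic permutation is a rotation through $2\pi/3$. Hence there is a skew-adjoint operator $K$ which vanishes on $(\bigoplus E_k)^\perp$, preserves each $E_k$, has norm $2\pi\theta_k/3$ there, and satisfies

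$$e^{K/\theta_k}p_k(5)=h_k,\qquad e^{K/\theta_k}h_k=p_{k+1}(1). \tag{6}$$

Comparing supports, we see that $Kp_k(a)=0$ for $k\ge2$ and $2\le a\le4$.

Let $U$ be the isometry which translates functions one unit to the right and fixes every $h_k$. Let $D$ be multiplication by $1-\gamma_k$ on $H_k$. Define

$$V_1=Ue^{K}D,\qquad V_2=Ue^{-K}D.$$

Then $|V_ig|<|g|$ and $|V_i^*g|<|g|$ for $g\ne0$. The operators $K$ and $D$ commute with $\Pi_k$, and $U$ preserves $\ker\Pi_k$. Therefore

$$|\Pi_kV_ig|\le(1-\gamma_k)|\Pi_kg|. \tag{7}$$

Since $\sum_{k\ge j}\gamma_k\le1-(1-\gamma_j)^2$, we also have

$$\sum_k\gamma_k|\Pi_kg|^2\le|g|^2-|V_ig|^2.$$

Now let $g_{l+1}=V_{i_l}g_l$, $l\ge0$, with arbitrary indices $i_l$, and set $d_k=\gamma_k\sum_l|\Pi_kg_l|$. By (7),

$$d_k^2\le2\gamma_k^2\sum_l|\Pi_kg_l|\sum_{l'\ge l}|\Pi_kg_{l'}|\le2\gamma_k\sum_l|\Pi_kg_l|^2.$$

Summing over $k$ and telescoping in $l$, we obtain

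$$\sum_kd_k^2\le2|g_0|^2. \tag{8}$$

*Step 2. The operators and the norm.* Choose a strictly increasing sequence of integers $j(k)\ge2k$ such that

$$\rho_N\le13^{-k}\quad\text{for all }N\ge w_{j(k)}. \tag{9}$$

The vectors $u_k=p_{j(k)}(2)$ are orthonormal and are annihilated by $K$. Since $|U^*u_k-u_k|\le|Uu_k-u_k|\le C/w_{j(k)}$, we have

$$|V_iu_k-u_k|+|V_i^*u_k-u_k|\le C\,64^{-k}. \tag{10}$$

Set $Lg=\sum_k\gamma_k\langle g,h_k\rangle u_k$. For $0<\delta\le1$, define operators on $H\oplus H$, which we identify with $\ell^2$, by

$$T_i(z,y)=(V_i^*z+\delta L^*y,\ V_iy).$$

Their adjoints are

$$T_i^*(g,f)=(V_ig,\ V_i^*f+\delta Lg).$$

Given $\xi=(g_0,f_0)$ and a word $\omega=(i_0,\dots,i_{n-1})$, put $(g_{l+1},f_{l+1})=T_{i_l}^*(g_l,f_l)$ and

$$\Delta_l=|f_{l+1}|^2-|V_{i_l}^*f_l|^2=\delta\langle Lg_l,\ f_{l+1}+V_{i_l}^*f_l\rangle.$$

We estimate $\Sigma=\sum_{l<n}|\Delta_l|$. Let $M=\max_{l\le n}|f_l|$. By (10) and induction, both $|\langle f_{l+1},u_k\rangle|$ and $|\langle V_{i_l}^*f_l,u_k\rangle|$ are at most

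$$|\langle f_0,u_k\rangle|+\delta d_k+C(l+1)64^{-k}M.$$

Moreover, $|\langle g_l,h_k\rangle|\le|\Pi_kg_l|$, and (7) gives $\gamma_k\sum_l(l+1)|\Pi_kg_l|\le10^k|g_0|$. Using (8) and Bessel's inequality, we get

$$\Sigma\le2\delta\sum_k\Big(d_k|\langle f_0,u_k\rangle|+\delta d_k^2+C(10/64)^kM|g_0|\Big)\le C\delta\big(|\xi|^2+M^2\big).$$

On the other hand, $M^2\le|f_0|^2+\Sigma$. Thus, given $0<\sigma\le\frac12$, we can fix $\delta>0$ so small that $\Sigma\le\sigma|\xi|^2$ for all $\xi$ and all $\omega$.

It follows that the quadratic forms

$$q_\omega(\xi)=|\xi|^2+\sum_{l<n}\Delta_l$$

lie between $(1-\sigma)|\xi|^2$ and $(1+\sigma)|\xi|^2$. Define $\mu^2=\sup_\omega q_\omega$, where the empty word is included. Then $\mu$ is a norm with $|\cdot|^2\le\mu^2\le(1+\sigma)|\cdot|^2$. The function $\mu^2-\frac12|\cdot|^2$ is convex, being a supremum of nonnegative quadratic forms.

For $\xi=(g,f)$, the definitions give

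$$q_\omega(T_i^*\xi)=q_{i\omega}(\xi)-\big(|\xi|^2-|V_ig|^2-|V_i^*f|^2\big).$$

The term in parentheses does not depend on $\omega$, and it is positive if $\xi\ne0$. Hence $\mu(T_i^*\xi)<\mu(\xi)$ for $\xi\ne0$.

Let $\nu$ be the dual norm of $\mu$. It is 2-smooth by Proposition 2.2, and $\nu^2\le|\cdot|^2\le(1+\sigma)\nu^2$. For $x\ne0$, choose $\xi$ with $\mu(\xi)=1$ and $\langle T_ix,\xi\rangle=\nu(T_ix)$. Then

$$\nu(T_ix)\le\nu(x)\mu(T_i^*\xi)<\nu(x).$$

If $\sigma$ was taken small enough, Proposition 2.3 now yields, after a rescaling, a norm with the properties stated in the theorem.

*Step 3. The effect of one cycle.* Fix $b,c,s$ and put $\kappa=1+s$. A step of (1) is the operator

$$S_{i,t}=(1-t)I+t(1-s)T_i+tsT_i^2.$$

We use only the two cycles $P_\tau=S_{2,b}S_{1,\tau}$, where $\tau\in\{b,c\}$. Each $P_\tau$ is a convex combination of words of length at most four in $T_1,T_2$. In this combination the numbers $n_1,n_2$ of factors $T_1,T_2$ have means $\kappa\tau$ and $\kappa b$. The second component of $P_\tau(z,y)$ is $Z_\tau y$, where $Z_\tau$ is the same combination of words in $V_1,V_2$.

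Let $k\ge2$ and $1\le a\le6$. Then $p_k(a)\in H_{k-1}\oplus H_k$. On this space, $D-I$ has norm $O(\gamma_k)$, while $K$ has norm $O(\theta_k)$ and range in $E_{k-1}\oplus E_k$. On $E_{k-1}\oplus E_k$, the operator $U-I$ has norm $O(1/w_k)$. Consequently, for unit vectors $v\in E_{k-1}\oplus E_k$,

$$\begin{aligned}
V_ip_k(a)&=p_k(a+1/w_k)\pm Kp_k(a)+O(\gamma_k),\\
V_iv&=v\pm Kv+O(1/w_k),\\
V_ih_k&=(1-\gamma_k)h_k\pm Kh_k+O(\theta_k^2),
\end{aligned} \tag{11}$$

with the plus sign for $i=1$ and the minus sign for $i=2$. A further factor $V_1$ or $V_2$ changes each term containing $K$ by $O(\theta_k^2)$. Hence, for a word $V_\omega$ of length at most four and $1\le a\le5$,

$$\begin{aligned}
V_\omega p_k(a)&=p_k\big(a+(n_1+n_2)/w_k\big)+(n_1-n_2)Kp_k(a)+O(\gamma_k),\\
V_\omega v&=v+(n_1-n_2)Kv+O(1/w_k).
\end{aligned} \tag{12}$$

Say that a string $(\tau_1,\dots,\tau_r)$ of letters $b,c$ *carries $v$ to $v'$ with error $\eta$* if

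$$|Z_{\tau_r}\cdots Z_{\tau_1}v-v'|\le\eta\quad\text{and}\quad\mu\big(P_{\tau_r}^*\cdots P_{\tau_1}^*(v,0)-(v',0)\big)\le\eta.$$

Errors add under concatenation, because the operators are contractions in the respective norms.

The space $\bigoplus_{j\ge k-1}H_j$ is invariant under $V_1,V_2$, and $L$ has norm at most $\gamma_{k-1}$ on it. So for a unit vector $v$ in this space, the second component of $P_\tau^*(v,0)$ is $O(\gamma_k)$. Averaging (12) and using Taylor's formula, we obtain two rules.

**(A)** The letter $\tau$ carries $p_k(a)$ to $p_k(a+\kappa(b+\tau)/w_k)$ with error $O(\gamma_k)$. This holds for $1\le a\le5$ if $\tau=b$, and for $2\le a\le4$ if $\tau=c$.

**(B)** The letter $c$ carries each unit vector $v\in E_k$ to $e^{\kappa(c-b)K}v$ with error $O(1/w_k)$.

We need one more estimate. Put $\zeta_k=(h_k,-\delta u_k)$. By (10) and (11),

$$T_i^*\zeta_k=(1-\gamma_k)\zeta_k\pm(Kh_k,0)+O(\theta_k^2).$$

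Also, $T_i^*$ changes each of $(Kh_k,0)$ and $(0,u_k)$ by $O(\theta_k^2)$. In $P_b^*$ the mean of $n_1-n_2$ is zero, so

$$P_b^*\zeta_k=(1-2\kappa b\gamma_k)\zeta_k+O(\theta_k^2),\qquad P_b^*(0,u_k)=(0,u_k)+O(\theta_k^2).$$

Now $(h_k,0)=\zeta_k+(0,\delta u_k)$, while $12^k\gamma_k\to\infty$ and $12^k\theta_k^2\to0$. Therefore

$$\lim_{k\to\infty}\big|(P_b^*)^{12^k}(h_k,0)-(0,\delta u_k)\big|=0. \tag{13}$$

*Step 4. Transport.* By (A), a run of $\lfloor2w_k/(\kappa b)\rfloor$ letters $b$ carries $p_k(1)$ to $p_k(5)$ with error $O(w_k\gamma_k+1/w_k)$. By (B) and (6), a run of $\lfloor1/(\kappa(c-b)\theta_k)\rfloor$ letters $c$ carries $p_k(5)$ to $h_k$ with error $O(1/(\theta_kw_k)+\theta_k)$. A second such run carries $h_k$ to $p_{k+1}(1)$ with an error of the same order. All three errors are $O((4/5)^k)$. We call the concatenation of the three runs *stage $k$*.

Let $k_0\ge2$ and $v_0=p_{k_0}(1)$. For $k\ge k_0$, form the string consisting of stages $k_0,\dots,k-1$, then the first two runs of stage $k$, and then $12^k$ letters $b$. Write it as $(\tau_1,\dots,\tau_{\ell_k})$. Then $12^k\le\ell_k\le C\,12^k$, and only $O(4^k)$ of its letters equal $c$. Put

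$$W_k=P_{\tau_1}P_{\tau_2}\cdots P_{\tau_{\ell_k}}.$$

Thus $W_k$ is obtained by running the process (1) along the *reversed* string. The part of the string preceding the last $12^k$ letters carries $v_0$ to $h_k$ with error $O((4/5)^{k_0})$. Together with (13), this shows that if $k_0$ is large enough, then

$$|W_k^*(v_0,0)-(0,\delta u_k)|\le\delta/8\qquad\text{for all }k\ge k_0. \tag{14}$$

*Step 5. The parameters.* Choose $0<\alpha<1$, depending only on $\varphi$, such that $|p_j(a)-p_j(2)|\le\frac18$ for $2\le a\le2+\alpha$ and $j\ge2$. Concatenate the stages $j=k_0,k_0+1,\dots$, with the following change. When $j=j(k)$ for some $k\ge k_0$, replace the first run of stage $j$ by three pieces:

1. a run of letters $b$ carrying $p_j(1)$ to $p_j(2)=u_k$;
2. $r_k=\lfloor\alpha w_j/(4\ell_k)\rfloor$ copies of the reversed string which produces $W_k$;
3. a run of letters $b$ carrying the resulting vector $p_j(a)$ to $p_j(5)$.

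Each letter increases $a$ by less than $4/w_j$. Hence $a$ stays in $[2,2+\alpha]$ throughout the second piece, and (A) applies there to both letters. The modified stage therefore still has $O(w_j)$ letters and total error $O((4/5)^j)$. We take $k_0$ so large that the sum of all these errors is at most $\frac18$, and that $r_k\ge1$ for all $k\ge k_0$.

Let $t_{2n-1}$ be the $n$th letter of the resulting infinite string, and let $t_{2n}=b$. The letters $c$ have density zero. Indeed, stage $j$ has length comparable to $8^j$ and contains $O(4^j)$ letters $c$ outside the inserted copies. Each copy of $W_k$ has length at least $12^k$ and contains $O(4^k)$ letters $c$.

Start the process at $x_1=(0,v_0)$. Since the steps are $\nu$-contractions, $|x_n|\le2$ for all $n$. At the beginning of each copy of $W_k$, the current iterate $x=(z,y)$ satisfies $|y-u_k|\le\frac14$. By (14), the iterate at the end of that copy satisfies

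$$\langle W_kx,(v_0,0)\rangle=\langle x,W_k^*(v_0,0)\rangle\ge\delta\langle y,u_k\rangle-\frac\delta8|x|\ge\frac\delta2.$$

Put $\xi=(2/\delta)(v_0,0)$, and let $N_k$ be the index of the iterate reached at the end of stage $j(k)$. Then $w_{j(k)}\le N_k\le Cw_{j(k)}$. By (9), for all large $k$,

$$\frac1{N_k}\#\{n\le N_k:\langle x_n,\xi\rangle\ge1\}\ge\frac{r_k}{N_k}\ge\frac{12^{-k}}C\ge13^{-k}\ge\rho_{N_k}.$$

This proves (ii).

Finally, the weak limit of any orbit must be fixed by $S_{2,b}$, and so must be zero. The initial points whose orbits are weakly null form a closed subspace, because the maps $x_1\mapsto x_n$ are contractions. This subspace does not contain $(0,v_0)$, whose orbit satisfies $\langle x_n,\xi\rangle\ge1$ infinitely often. This proves (i). □

Adding identity mappings gives weak divergence for every $m\ge2$. Note also that $F=\mathrm{Fix}(T_1T_2)=\mathrm{Fix}(T_2T_1)=\{0\}$. Hence, for the same space and the same mappings, the anchored process (3) converges strongly under the parameter conditions of [1, Theorem 3.2].

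Our second theorem shows that $\rho_N$ cannot be replaced by a positive constant. It also shows that a linear example in such a space needs at least two mappings and persistently varying parameters.

**Theorem 3.2.** *Let $X$ be reflexive, smooth and strictly convex, let $T_1,\dots,T_m$ be contractions on $X$, and let $\{x_n\}$ be given by (1) and (2). There is a projection $Q$ onto $F$, depending only on the operators, with the following properties.*

*(a) For every $\xi\in X^*$,*

$$\lim_{N\to\infty}\ \sup_{j\ge0}\ \frac1N\sum_{n=j+1}^{j+N}|\langle x_n-Qx_1,\xi\rangle|=0.$$

*(b) If $t_{n+d}-t_n\to0$ and $s_{n+d}-s_n\to0$ for some integer $d\ge1$, then $x_n\rightharpoonup Qx_1$.*

*(c) If the parameters are periodic, or if $m=1$, then $x_n\to Qx_1$ in norm.*

Part (c) is essentially classical and is included for comparison.

**Proof.** Let $T=\frac1m\sum_iT_i$, and let $Q$ be the projection given by Proposition 2.1. Both $X$ and $X^*$ are strictly convex. Hence $\mathrm{Fix}(T)=F$ and $\mathrm{Fix}(T^*)=\bigcap_i\mathrm{Fix}(T_i^*)$. From $T^*Q^*=Q^*$ we therefore get $QT_i=Q$ for all $i$.

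Subtracting $Qx_1$, we may assume that $Qx_1=0$. Let $Y$ be the smallest closed subspace which contains $x_1$ and is invariant under all the $T_i$. It is separable and lies in $\ker Q$, so $Y\cap F=\{0\}$.

Suppose that a step of (1), with data $T_i,t,s$, preserves the norm of a vector $z$. Strict convexity gives $T_i((1-s)z+sT_iz)=z$. Then $\|z-T_iz\|\le s\|z-T_iz\|$, so $T_iz=z$. Consequently,

$$\text{if } z\in Y \text{ keeps its norm during } m \text{ consecutive steps, then } z=0. \tag{15}$$

To prove (a), let $B=\{z\in Y:\|z\|\le\|x_1\|\}$ carry the weak topology. Let $\Omega$ be the set of all sequences $(i_j,t_j,s_j,z_j)_{j\ge0}$ in which the indices advance cyclically, the parameters obey (2), and the points $z_j\in B$ obey (1). Since contractions are weakly continuous, $\Omega$ is compact and metrizable. The shift maps it continuously into itself.

If (a) fails, averages of point masses along suitable blocks of our orbit accumulate at a shift-invariant probability measure for which $|\langle z_0,\xi\rangle|$ has positive integral. The bounded Borel functions $\|z_0\|\ge\|z_m\|$ have equal integrals, so they coincide almost everywhere. By (15), $z_0=0$ almost everywhere, a contradiction.

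To prove (b), we may assume that $m$ divides $d$. Let $z_0$ be a weak cluster point of $\{x_n\}$. A diagonal argument extends it to a two-sided orbit $\{z_j\}_{j\in\mathbb Z}\subset B$ with $d$-periodic parameters. The product $R$ of the steps over one period is a proper convex combination of the identity and a contraction. By Proposition 2.1,

$$\|(I-R)z_0\|=\|(I-R)R^nz_{-nd}\|\to0.$$

Thus $Rz_0=z_0$, and (15) gives $z_0=0$.

If the parameters are periodic, Proposition 2.1 shows that a subsequence of $\{x_n\}$ converges in norm. Its limit is zero by (b). Since $\|x_n\|$ is nonincreasing, $x_n\to0$.

If $m=1$, put $R=(I+T)/2$ and $\lambda=\min\{1-c,\ b(1-\bar s)\}$. The $n$th step can be written as $S_n=\lambda R+(1-\lambda)R_n$, where $R_n$ is a convex combination of $I,T,T^2$. These operators commute, so

$$\|S_n\cdots S_1(I-T)\|\le\sum_{j=0}^n\binom nj\lambda^j(1-\lambda)^{n-j}\|R^j(I-T)\|\to0.$$

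Since $x_1\in\ker Q=\overline{(I-T)X}$, it follows that $x_n\to0$. □

The two theorems also show that (W) cannot be replaced by (W′) in the theorem of Dye, Khamsi and Reich [7], even if all periodic products converge strongly.

**Corollary 3.3.** *On a uniformly smooth, locally uniformly convex renorming of $\ell^2$ there are two contractions which, together with their adjoints, satisfy (W′) and have the following properties. Every periodic infinite product of them tends strongly to zero, but some infinite product in which both occur infinitely often fails to converge weakly.*

**Proof.** Take $P_b$ and $P_c$ from the proof of Theorem 3.1. They strictly decrease the norm of every nonzero vector. So do their adjoints, since functionals on a reflexive space attain their norms. The two assertions follow from Theorem 3.2(c) and from Step 5 above, respectively. □

## References

[1] A. Aleyner and S. Reich, *Approximating common fixed points of nonexpansive mappings in Banach spaces*, Fixed Point Theory, **10**(2009), 3-17.

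[2] I. Amemiya and T. Ando, *Convergence of random products of contractions in Hilbert space*, Acta Sci. Math. (Szeged), **26**(1965), 239-244.

[3] E. Asplund, *Averaged norms*, Israel J. Math., **5**(1967), 227-233.

[4] C. Badea and Yu.I. Lyubich, *Geometric, spectral and asymptotic properties of averaged products of projections in Banach spaces*, Studia Math., **201**(2010), 21-35.

[5] S. Bartz, H.H. Bauschke and Y. Gao, *Baillon-Bruck-Reich revisited: divergent-series parameters and strong convergence in the linear case*, arXiv:2512.22817.

[6] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[7] J. Dye, M.A. Khamsi and S. Reich, *Random products of contractions in Banach spaces*, Trans. Amer. Math. Soc., **325**(1991), 87-99.

[8] S.R. Foguel, *A counterexample to a problem of Sz.-Nagy*, Proc. Amer. Math. Soc., **15**(1964), 788-790.

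[9] S.R. Foguel and B. Weiss, *On convex power series of a conservative Markov operator*, Proc. Amer. Math. Soc., **38**(1973), 325-330.

[10] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22**(1975), 81-86.

[11] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57**(2004), 35-61.

[12] K. John and V. Zizler, *A short proof of a version of Asplund's norm averaging theorem*, Proc. Amer. Math. Soc., **73**(1979), 277-278.

[13] L.K. Jones and M. Lin, *Ergodic theorems of weak mixing type*, Proc. Amer. Math. Soc., **57**(1976), 50-52.

[14] P.-K. Lin, *Unrestricted products of contractions in Banach spaces*, Nonlinear Anal., **24**(1995), 1103-1108.

[15] S. Reich, *Weak convergence theorems for nonexpansive mappings in Banach spaces*, J. Math. Anal. Appl., **67**(1979), 274-276.

[16] K.-K. Tan and H.-K. Xu, *Approximating fixed points of nonexpansive mappings by the Ishikawa iteration process*, J. Math. Anal. Appl., **178**(1993), 301-308.
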